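# Some Statistical Limits of GANs: How Large Must the Discriminators Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk bounds for Generative Adversarial Networks (GANs) recommend a small family of discriminators that approximates the optimal ones. We show that this choice can be far from optimal, and that no other small family repairs it. We construct a well-specified model with $p$ parameters on which an elementary estimator has Jensen-Shannon risk ${\rm O}(1/n)$, and on which $2p$ discriminator parameters remove all approximation error. Yet solving the adversarial problem to precision ${\rm O}(1/n)$ guarantees no better risk than $p\ln n/n$, whatever the Lipschitz generators, the number of fake observations, and the small Lipschitz family of discriminators. The number of discriminator parameters needed for the optimal risk bound to hold at every precision is of exact order $\sqrt{np/\ln n}$, and the additional parameters serve only to overfit. A second example gives a polynomial loss for exact solutions, with no restriction on the size of the discriminators.

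## 1 Introduction

Generative Adversarial Networks (Goodfellow et al., 2014) fit a model by setting a classifier against it: the retained parameter is the one whose simulated data are hardest to tell from the real data. Once the model is fixed, the main decision left to the statistician is the family of classifiers, or discriminators. One may hope that a good choice makes the method as accurate as the model allows. We show that such a choice may have to be very large, even when the model has few parameters.

We work in the framework of Biau, Cadre, Sangnier and Tanielian (2018). The model $\mathscr P=\{p_\theta\}_{\theta\in\Theta}$, $\Theta\subset\mathbb R^p$, consists of densities with respect to a measure $\mu$ on a set $E$. It is simulated by generators $\mathscr G=\{G_\theta\}_{\theta\in\Theta}$, which turn a noise $Z$ into a variable $G_\theta(Z)$ with density $p_\theta$. The discriminators $\mathscr D=\{D_\alpha\}_{\alpha\in\Lambda}$, $\Lambda\subset\mathbb R^q$, are functions from $E$ to $[0,1]$. Given i.i.d. observations $X_1,\dots,X_n$ with density $p^\star$, and $m\ge n$ independent copies of $Z$, put
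$$\hat L(\theta,D)=\sum_{i=1}^n\ln D(X_i)+\frac nm\sum_{i=1}^m\ln\big(1-D\circ G_\theta(Z_i)\big),\qquad \hat V(\theta)=\sup_{D\in\mathscr D}\hat L(\theta,D)+n\ln4. \tag{1}$$
The estimator $\hat\theta$ of Biau et al. minimizes $\hat V$, with $m=n$. More generally, we call $\theta$ a *$\tau$-solution* if $\hat V(\theta)\le\inf\hat V+\tau$. Since (1) is a sum, this means an optimization error of $\tau/n$ on the averaged criterion. We always assume that $p^\star=p_{\theta^\star}$ belongs to the model, and consider the guaranteed Jensen-Shannon risk
$$R_\tau(\mathscr G,\mathscr D)=\sup_{\theta^\star\in\Theta}\ \mathbb E\sup\big\{D_{\rm JS}(p_{\theta^\star},p_\theta):\theta\text{ is a $\tau$-solution}\big\}.$$

Biau et al. (2018, Theorem 4.1) bound the excess risk of $\hat\theta$ by ${\rm O}(\varepsilon^2+1/\sqrt n)$ when $\mathscr D$ approximates each optimal discriminator $D^\star_\theta=p^\star/(p^\star+p_\theta)$ within $\varepsilon$. In the well-specified case, one obtains $\varepsilon=0$ with $q=2p$ by taking the ratios
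$$\mathscr D_{\rm rat}=\Big\{\frac{p_{\alpha_1}}{p_{\alpha_1}+p_{\alpha_0}}:\alpha_0,\alpha_1\in\Theta\Big\}, \tag{2}$$
a form used in their experiments. Puchkin et al. (2024) sharpen the bound, to order $(p+q)\ln n/n$ in this case. For a fixed regular model, Kaji et al. (2023) and Shen et al. (2022) give conditions under which suitable discriminators make the estimator asymptotically efficient. The negative results that we know of are of two kinds. Minimax lower bounds apply to all estimators alike. Other results concern discriminators too weak to see a difference even at the population level (Arora et al., 2017; Chen et al., 2022). Neither kind tells us whether the rate $p\ln n/n$ can be improved by a better choice of $\mathscr D$ when the model permits a faster one.

The obstacle is easy to describe. Estimators built on tests examine each candidate with statistics designed for that candidate, which is why their risk depends on the local entropy of the model (Le Cam, 1973; Birgé, 1983; Baraud et al., 2017). In (1), the same family serves for every $\theta$, and the relevant discriminator may be hidden by the luckiest of the irrelevant ones. For particular families this is familiar: the bounds of Yatracos (1985) for minimum distance estimators involve the global entropy. The difficulty is to rule out every other design, since the discriminator sees both samples and could infer from them which part of the model matters. We show that it must overfit in order to do so, and we determine the price.

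Section 2 presents the model. Section 3 proves a lower bound for all small families of discriminators, and a matching result on the size that suffices. Section 4 treats exact solutions and families of arbitrary size. The longer proofs are in Section 5.

## 2 Properties of the model

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $n$ is larger than a constant. These constants are absolute unless stated otherwise.

Let $d\ge1$, $E_1=[0,1]\times[0,1]^d$, and $E_2=[2,3]\times[0,1]^d$. Let $\mu$ be the uniform probability on $E=E_1\cup E_2$, and $\|\cdot\|$ the norm of $L^2(\mu)$. For a frequency $j\in J=\{1,\dots,n\}^d$, consider the wave $\cos\big(2\pi(x_0+j_1x_1+\dots+j_dx_d)\big)$. We write $\varphi_j$ and $\psi_j$ for its products with $\mathbf 1_{E_1}$ and $\mathbf 1_{E_2}$. All these functions are centered and orthogonal, with squared norm $1/4$. For a given $\eta>0$, the model is
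$$p_{j,t}=1+\eta\varphi_j+t\psi_j,\qquad j\in J,\quad t\in[\eta,2\eta].$$
We identify $\theta=(j,t)$ with the point $(j/n,t)$ of $[0,1]^p$, where $p=d+1$, and set $N=\ln|J|=d\ln n$.

**Assumption** $(H_\eta)$ One has $C_0N/n\le\eta^2\le1/64$, where $C_0$ is a sufficiently large absolute constant.

For densities $u$ and $v$, one has $D_{\rm JS}(u,v)=\int\frac{u+v}2\,\Phi\big(\frac{u-v}{u+v}\big){\rm d}\mu$, where $\Phi(s)=\sum_{r\ge1}\frac{s^{2r}}{2r(2r-1)}$ lies between $s^2/2$ and $(s^2+s^4)/2$. All our densities take values in $[3/4,5/4]$, so that
$$\|u-v\|^2/10\le D_{\rm JS}(u,v)\le\|u-v\|^2/3. \tag{3}$$
Moreover,
$$\|p_{j,t}-p_{j,s}\|^2=(t-s)^2/4,\qquad \eta^2\le\|p_{j,t}-p_{k,s}\|^2\le3\eta^2\quad(k\ne j). \tag{4}$$

The model has *canonical generators*. Take $Z$ uniform on $E$. Let $G_{j,t}(z)$ keep the cube of $z$ and the coordinates $z_1,\dots,z_d$, and transform $z_0$ by the conditional quantile function of $p_{j,t}$. On $E_1$, this map does not depend on $t$. On $E_2$, the new coordinate $x_0$ solves
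$$x_0+t\int_2^{x_0}\cos\big(2\pi(s+j_1z_1+\dots+j_dz_d)\big){\rm d}s=z_0.$$
Hence $|\partial x_0/\partial t|\le4/(3\pi)$, and every function $t\mapsto\psi_l\circ G_{j,t}(z)$ has a derivative bounded by $3$.

To a discriminator $D$ we attach
$$w_D=2D-1,\qquad f_D=\ln(1+w_D),\qquad g_D=\ln(1-w_D),\qquad\sigma_D=n\|w_D\|^2.$$
If $\kappa\le D\le1-\kappa$, then, with $C$ depending only on $\kappa$,
$$|f_D|+|g_D|\le C|w_D|,\qquad-Cw_D^2\le f_D+g_D\le-w_D^2. \tag{5}$$
We use Bernstein's inequality in the following form. If $S$ is a sum of independent variables bounded by $b$ in absolute value, whose second moments add up to at most $b^2\sigma$, then
$$\mathbb P\big(|S-\mathbb ES|>2b(\sqrt{\sigma x}+x)\big)\le2e^{-x}. \tag{6}$$

The next proposition gives our two benchmarks. For $\tau=0$ and $m=n$, its second part is a special case of the bound of Puchkin et al. (2024).

**Proposition 2.1.** *Under Assumption $(H_\eta)$:*

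*(i) Some estimator $\tilde\theta$ satisfies $\mathbb ED_{\rm JS}(p_{\theta^\star},p_{\tilde\theta})\le C/n$ for all $\theta^\star$.*

*(ii) With the canonical generators, $R_\tau(\mathscr G,\mathscr D_{\rm rat})\le C(p\ln n+\tau)/n$.*

*Proof.* (i) Let $\theta^\star=(j,t^\star)$. Let $\tilde\jmath$ maximize $l\mapsto\sum_i\varphi_l(X_i)$, and let $\tilde t$ be the projection of $\frac4n\sum_i\psi_{\tilde\jmath}(X_i)$ on $[\eta,2\eta]$. By Hoeffding's inequality, $\mathbb P(\tilde\jmath\ne j)\le e^{N-n\eta^2/128}\le1/n$. The variable $\frac4n\sum_i\psi_j(X_i)$ has mean $t^\star$ and variance at most $16/n$. We conclude with (3) and (4).

(ii) Apply (6) on a grid of mesh $1/n$ for the amplitudes in $(\theta,\alpha_0,\alpha_1)$. There are at most $e^{CN}$ such triples, and rounding changes $\hat L$ and $\sigma_D$ by at most $C$. So, with probability at least $1-1/n$, we have $|\hat L-\mathbb E\hat L|(\theta,D)\le C(\sqrt{\sigma_DN}+N)$ for all $\theta$ and $D$. By (5), the mean of $\hat L(\theta^\star,D)+n\ln4$ is at most $-\sigma_D/2$, whence $\hat V(\theta^\star)\le CN$. The mean of $\hat L(\theta,D^\star_\theta)+n\ln4$ is $2nD_{\rm JS}(p^\star,p_\theta)\ge c\,\sigma_{D^\star_\theta}$, whence $\hat V(\theta)\ge nD_{\rm JS}(p^\star,p_\theta)-CN$. The result follows. ∎

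## 3 Statistical analysis

### 3.1 Limits of small discriminators

We now allow arbitrary generators of the model and arbitrary discriminators, both designed with full knowledge of $\mathscr P$, $n$, and $m$. Fix $A\ge2$ and $\kappa\in(0,1/10]$. In this subsection and in Subsection 5.1, constants may depend on $A$ and $\kappa$.

**Assumptions** $(H_{\rm reg})$

- $(H_D)$ The set $\Lambda\subset[-1,1]^q$ is compact, and $\mathscr D$ contains the constant $1/2$. For all $\alpha,\alpha'$, one has $\kappa\le D_\alpha\le1-\kappa$ and $\|D_\alpha-D_{\alpha'}\|_\infty\le n^A\|\alpha-\alpha'\|_\infty$.
- $(H_G)$ For all $\alpha$, $j$, and $z$, the function $t\mapsto D_\alpha\circ G_{j,t}(z)$ is $n^A$-Lipschitz.

These are Lipschitz versions of the conditions of Biau et al., with constants allowed to grow polynomially. The constant $1/2$ is the optimal discriminator at $\theta^\star$, so it belongs to every family with $\varepsilon=0$. The canonical generators and $\mathscr D_{\rm rat}$ satisfy $(H_{\rm reg})$.

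**Theorem 3.1.** *Assume $(H_\eta)$, $(H_{\rm reg})$, and $d\ge4(A+3)$. Suppose that one of the following holds:*

*(a) $\tau\ge C\big(1+\eta(p+q)\big)\ln n$;*

*(b) $\eta(p+q)\le n^{-\gamma}$ and $\tau\ge C/\gamma$, where $\gamma\in(0,1)$ and $n\ge n_0(A,\kappa,\gamma)$.*

*Then, for every $m\ge n$,*
$$R_\tau(\mathscr G,\mathscr D)\ge c\,\frac{p\ln n}{n}.$$

To read the theorem, take $\eta^2=C_0N/n$ and a large constant $\tau$. For fixed $p$, the logarithm in Proposition 2.1(ii) cannot be removed by any family with $q\le n^{1/2-2\gamma}$ parameters. For $p=\lfloor n^{1/3-\gamma}\rfloor$ with $\gamma<1/3$, every family with $q={\rm O}(p)$ loses a factor larger than $n^{1/3-\gamma}$ against $\tilde\theta$. Simulating more fake data does not help.

The proof describes how the criterion reacts when a small fraction of the points is redrawn. By $(H_D)$, there is a $1/n$-net $\mathscr D_0\subset\mathscr D$ for the supremum norm that contains $1/2$ and has at most $(3n^{A+1})^q+1$ elements. For $x\in E^n$ and $y\in E^m$, let
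$$\ell_D(x,y)=\sum_if_D(x_i)+\frac nm\sum_ig_D(y_i),\qquad U(x,y)=\max_{D\in\mathscr D_0}\ell_D(x,y),$$
and let $W(x,y)$ be the first maximizer in a fixed ordering of $\mathscr D_0$. Writing $X$ and $G_\theta(Z)$ for the two samples, we have $|\hat V(\theta)-U(X,G_\theta(Z))|\le2/\kappa$.

We say that two samples are *close* if they are formed of i.i.d. pairs $(\xi_i,\xi_i')$ whose marginal densities take values in $[1-2\eta,1+2\eta]$, and if
$$\mathbb P(\xi_i\ne\xi_i'\mid\xi_i)\le9\eta,\qquad\mathbb P(\xi_i\ne\xi_i'\mid\xi'_i)\le9\eta.$$
Recall that the maximal coupling of densities $u$ and $u'$ keeps $\xi$ with probability $\min(1,u'(\xi)/u(\xi))$, and otherwise redraws it from the normalized $(u'-u)_+$. If $u,u'\ge3/4$ and $|u-u'|\le2\eta$, both conditional probabilities above are at most $3\eta$. They are therefore at most $9\eta$ for the two ends of a Markov chain of three such couplings.

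Put $H=(p+q)\ln n$. Let $z=\ln n+\eta H$ in case (a), and $z=1/\gamma$ in case (b). In both cases $z\ge\max(1,\eta H)$. The following lemma is proved in Section 5.

**Lemma 3.1.** *Let $X,X'$ be close samples of size $n$, with densities $u,u'$. Let $Y,Y'$ be close samples of size $m$, with densities $v,v'$, independent of $(X,X')$. Assume that $n\|u-v\|^2\le N$, and let $W=W(X,Y)$. Then, with probability at least $1-Cn^{-A-2}$, one has $\sigma_W\le CH$ and*
$$U(X',Y')\ge U(X,Y)+n\int f_W(u'-u)\,{\rm d}\mu+n\int g_W(v'-v)\,{\rm d}\mu-Cz.$$

*Proof of Theorem 3.1.* Let $\delta^2=N/(2n)$, $t_0=\eta$, $t_1=\eta+\delta$, and $I=[\eta,\eta+2\delta]\subset[\eta,2\eta]$. For $j\in J$, let $X^0$ and $X^1$ be maximally coupled samples from $p_{j,t_0}$ and $p_{j,t_1}$, independent of the noise. Let $\hat V_0$ and $\hat V_1$ be the corresponding criteria, computed with the same noise. We show that, for some $j$, they nearly coincide on $\{j\}\times I$.

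**Removing the common part.** Fix $t\in I$ and let $Y=G_{j,t}(Z)$. We add the function $1-p_{j,t}$ to all three densities. By maximal couplings with independent randomization, this turns $Y$ into a uniform sample $\tilde Y$, and $X^r$ into a sample $\tilde X^r$ with density
$$u_r=1+(t_r-t)\psi_j,\qquad r=0,1.$$
Apply Lemma 3.1 to pass from $(X^r,Y)$ to $(\tilde X^r,\tilde Y)$, and back. Its hypothesis holds because $n(t_r-t)^2/4\le n\delta^2\le N$. Here $u'-u=v'-v$, so that, by (5), the two integrals add up to
$$\pm n\int(f_W+g_W)(1-p_{j,t})\,{\rm d}\mu={\rm O}(\eta\sigma_W)={\rm O}(\eta H).$$
Thus, with probability at least $1-Cn^{-A-2}$,
$$|U(X^r,Y)-U(\tilde X^r,\tilde Y)|\le Cz,\qquad r=0,1. \tag{7}$$

**Hiding the frequency.** The samples $\tilde X^0$ and $\tilde X^1$ are close, being the ends of the chain $\tilde X^0,X^0,X^1,\tilde X^1$. Apply the lemma in both directions, keeping $\tilde Y$ unchanged. With $W_r=W(\tilde X^r,\tilde Y)$, we obtain, with probability at least $1-Cn^{-A-2}$,
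$$|U(\tilde X^0,\tilde Y)-U(\tilde X^1,\tilde Y)|\le Cz+n\delta\max_{r=0,1}\Big|\int f_{W_r}\psi_j\,{\rm d}\mu\Big|. \tag{8}$$
To bound the last term, we combine the orthogonality argument used for statistical queries (Blum et al., 1994) with a change of measure. Let $\mathcal B_j$ be the set of $(x,y)$ such that $|\int f_{W(x,y)}\psi_j\,{\rm d}\mu|>1/n$. By Bessel's inequality, each $(x,y)$ belongs to at most $Cn^2$ of these sets. The density of $(\tilde X^r,\tilde Y)$ with respect to $\mu^{\otimes(n+m)}$ has second moment $(1+(t_r-t)^2/4)^n\le e^{N/2}$. By the Cauchy-Schwarz inequality,
$$\frac1{|J|}\sum_j\mathbb P\big((\tilde X^r,\tilde Y)\in\mathcal B_j\big)\le\Big(\frac{e^{N/2}}{|J|}\sum_j\mu^{\otimes(n+m)}(\mathcal B_j)\Big)^{1/2}\le Cn^{1-d/4}\le Cn^{-A-2}.$$

Together with (7) and (8), this shows that $|\hat V_0(j,t)-\hat V_1(j,t)|\le Cz$, except on an event whose probability, averaged over $j$, is at most $Cn^{-A-2}$. We take a union bound over a grid of $I$ with mesh $n^{-A-1}$, and fill the gaps using $(H_G)$. Hence there is a $j$ such that, with probability at least $1-C/n$,
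$$\sup_{t\in I}|\hat V_0(j,t)-\hat V_1(j,t)|\le Cz\le\tau/2. \tag{9}$$

**Conclusion.** Assume (9), and let $\hat\theta_r$ minimize $\hat V_r$. If one of the $\hat\theta_r$ lies outside $\{j\}\times I$, then $\|p_{\hat\theta_r}-p_{j,t_r}\|^2\ge\delta^2/4$ by (4). Otherwise,
$$\hat V_1(\hat\theta_0)\le\hat V_0(\hat\theta_0)+\tau/2\le\hat V_0(\hat\theta_1)+\tau/2\le\hat V_1(\hat\theta_1)+\tau.$$
Then $\hat\theta_0$ is a $\tau$-solution of both problems, and its amplitude is at distance at least $\delta/2$ from $t_0$ or from $t_1$. In either case, by (3), one of the two problems has a $\tau$-solution with loss at least $\delta^2/160$. Therefore $2R_\tau\ge(1-C/n)\,\delta^2/160$. ∎

### 3.2 Optimality of large discriminators

In (7), the part common to the two densities influences the criterion through a term of order $\eta H$. Singling out one frequency among $e^N$ requires an advantage of order $N$. This suggests that the situation changes when $q$ reaches $p/\eta$, and our next theorem confirms it.

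**Theorem 3.2.** *Assume $(H_\eta)$, let $m=n$, and take the canonical generators. There is a family $\mathscr D$ with $q\le Cp/\eta$, satisfying $(H_{\rm reg})$ with $A=2$ and $\kappa=1/10$, such that*
$$R_\tau(\mathscr G,\mathscr D)\le B_0\,\frac{1+\tau}{n},\qquad\forall\tau\ge0,$$
*where $C$ and $B_0$ are absolute constants.*

The construction is given in Section 5. To each frequency $l$ we attach a long list of arbitrary sign patterns on the set $\{\varphi_l>0\}$. They approximate no optimal discriminator and merely fit the labels "real" and "fake" by chance. However, the best pattern earns more when the set contains more points, which is the case for the true frequency. Overfitting thus selects $l$, and a single further parameter tests the amplitude.

**Corollary 3.1.** *Let $m=n$ and $B\ge B_0$. Let $q^\star$ be the smallest $q$ for which some pair $(\mathscr G,\mathscr D)$ satisfies $(H_{\rm reg})$ and $R_\tau\le B(1+\tau)/n$ for all $\tau\ge0$. There are constants $p_0,\eta_0,c$, depending on $(A,\kappa,B)$, such that, under $(H_\eta)$ with $p\ge p_0$ and $\eta\le\eta_0$,*
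$$c\,p/\eta\le q^\star\le C\,p/\eta.$$
*In particular, for $\eta^2=C_0N/n$, the number $q^\star$ is of exact order $\sqrt{np/\ln n}$ throughout the range $p_0\le p\le cn/\ln n$.*

*Proof.* The upper bound is Theorem 3.2. For the lower bound, apply Theorem 3.1 with equality in (a). This gives $cp\le2BC(1+\eta p+\eta q)$. For large $p$ and small $\eta$, one has $2BC(1+\eta p)\le cp/2$, and the result follows. ∎

Thus approximation requires at most $2p$ discriminator parameters, whereas optimal estimation requires about $\sqrt n$ of them, even for bounded $p$.

## 4 Properties of exact solutions

Theorem 3.1 allows a small optimization error and limits the size of $\mathscr D$. Both restrictions can be dropped if the generators are part of the example. Here $m=n$, and $\hat\theta$ is an exact minimizer of $\hat V$, ties being broken by any fixed ordering of $\Theta$. For comparison, let $\check\theta$ be a minimizer when the supremum in (1) is taken over
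$$\mathscr D_\theta=\Big\{\frac{p_\alpha}{p_\alpha+p_\theta}:\alpha\in\Theta\Big\}.$$
This amounts to imposing $\alpha_0=\theta$ in (2), in the spirit of the $\rho$-estimators of Baraud et al. (2017) and the local discriminators of Shen et al. (2022).

**Theorem 4.1.** *Let $C\le p\le n^{1/5}/\ln n$. There exist a finite set $E$, densities $\{p_\theta\}_{\theta\in\{0,1\}^p}$ with values in $[3/4,5/4]$, and generators of these densities, with the following properties.*

*(i) For every family $\mathscr D$ of functions from $E$ to $[0,1]$ that contains the constant $1/2$, there is a $\theta^\star$ such that*
$$\mathbb P\big(D_{\rm JS}(p_{\theta^\star},p_{\hat\theta})\ge cp/n\big)\ge2/5.$$

*(ii) For every $\theta^\star$, one has $\mathbb P(\check\theta\ne\theta^\star)\le Ce^{-cp}$.*

For the largest $p$, every such GAN has risk at least $cn^{-4/5}/\ln n$, while the risk of $\check\theta$ is smaller than any power of $1/n$. The two estimators use the same data, fake samples, and loss. The gap is due only to the requirement that one family of discriminators serve for all $\theta$.

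**Remark 4.1.** Our models vary with $n$, so the results do not contradict the central limit theorem of Biau et al. or the efficiency results quoted in the introduction. They limit the uniformity with which such theorems can hold. We do not know whether Theorem 3.1 remains true for $\tau=0$ and all generators.

## 5 Technical results

### 5.1 Proof of Lemma 3.1

We apply (6) to three sums for each $D\in\mathscr D_0$, with $x=CH$ chosen so that $|\mathscr D_0|e^{-x}\le n^{-A-2}$. The resulting inequalities hold together with probability at least $1-6n^{-A-2}$.

The first sum is $\ell_D(X,Y)$. By (5),
$$\mathbb E\ell_D(X,Y)=n\int(f_D+g_D)u\,{\rm d}\mu+n\int g_D(v-u)\,{\rm d}\mu\le-\sigma_D/2+C\sqrt{\sigma_DN}.$$
Its terms are bounded and, since $m\ge n$, their second moments add up to at most $C\sigma_D$. Hence $\ell_D(X,Y)\le-\sigma_D/2+C(\sqrt{\sigma_DH}+H)$. But $\ell_W(X,Y)\ge\ell_{1/2}(X,Y)=0$, and so $\sigma_W\le CH$.

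Next, write $\ell_D(X',Y')-\ell_D(X,Y)=\sum_{i=1}^{n+m}\zeta_i(D)$, where $\zeta_i(D)$ is the change in the $i$-th term. These variables are independent and bounded by $C$. We have
$$\big(f_D(X_i')-f_D(X_i)\big)^2\le2\big(f_D(X_i)^2+f_D(X_i')^2\big)\mathbf 1_{X_i\ne X_i'},$$
and similarly for $g_D$. Closeness therefore gives $\sum_i\mathbb E\zeta_i(D)^2\le C\eta\sigma_D$.

Let $a_i(D)$ and $b_i(D)$ be the conditional expectations of $\zeta_i(D)$ and $\zeta_i(D)^2$ given $(X,Y)$. Each depends on a single observation and is bounded by $C\eta$. Moreover, $a_i^2\le9\eta\,b_i$ by the Cauchy-Schwarz inequality, and $b_i^2\le C\eta\,b_i$. So the second moments of the $a_i$, and those of the $b_i$, add up to at most $C\eta^2\sigma_D$. Applying (6) to these two sums, we find that, for all $D\in\mathscr D_0$,
$$\Big|\sum_ia_i(D)-n\int f_D(u'-u)\,{\rm d}\mu-n\int g_D(v'-v)\,{\rm d}\mu\Big|+\sum_ib_i(D)\le C\eta(\sigma_D+H).$$
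For $D=W$, the right-hand side is at most $s=C\eta H$.

Finally, condition on a value of $(X,Y)$ for which these inequalities hold. Then $W$ is fixed. The variables $\zeta_i(W)-a_i(W)$ are independent, centered, and bounded by a constant $b$, with total variance at most $s$. Bennett's inequality (Boucheron et al., 2013, Theorem 2.9) gives
$$\mathbb P\Big(\sum_i\big(\zeta_i(W)-a_i(W)\big)\le-y\,\Big|\,X,Y\Big)\le\Big(\frac{es}{by}\Big)^{y/b}.$$
In case (a), take $y=\max\{e^2s/b,\ b(A+2)\ln n\}$. In case (b), take $y=2b(A+2)/\gamma$, and note that $es/(by)\le n^{-\gamma/2}$ for large $n$. In both cases the probability is at most $n^{-A-2}$, and $s+y\le Cz$. Since $U(X',Y')\ge\ell_W(X',Y')$, the lemma follows. ∎

### 5.2 Proof of Theorem 3.2

Let $h=C_1N/\eta$ and $a=\sqrt{h/n}$. We first choose $C_1$ large, and then $C_0\ge C_1^2$ large. The constants $C$ in the estimates (10) to (13) depend on neither. By $(H_\eta)$, we have $h^2\le nN$ and $8C_1N\le h\le n/8$.

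**The discriminators.** Cut $[0,1]$ into $n^3$ equal intervals. Let $c_1,\dots,c_K$, with $K=\lceil e^h\rceil$, be functions of the coordinate $x_1$ that take the values $\pm1$ and are constant on each interval. They will be chosen below. With $B_l=\{\varphi_l>0\}$, the family $\mathscr D$ consists of the constant $1/2$ and the functions
$$D_{l,r,\lambda}=\tfrac12\big(1+\tanh(a)\,c_r\mathbf 1_{B_l}+\lambda\psi_l\big),\qquad l\in J,\quad r\le K,\quad|\lambda|\le1/2.$$
As parameters we use $l/n$, the base $n$ digits of $r$ divided by $n$, the number $\lambda$, and a binary switch for the constant. Then $q\le d+h/\ln n+4$, which is of order $p/\eta$, and $(H_{\rm reg})$ holds.

Let $\theta^\star=(j,t^\star)$, $\theta=(k,t)$, and $Y_i=G_\theta(Z_i)$. Let $\nu(l,k)$ be the number of points $X_i$ and $Y_i$ in $B_l$, and put
$$Q_r(l,k)=\sum_{X_i\in B_l}c_r(X_i)-\sum_{Y_i\in B_l}c_r(Y_i),\qquad S(l,\theta)=\sum_i\psi_l(X_i)-\sum_i\psi_l(Y_i).$$
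Neither $\nu$ nor $Q_r$ depends on $t$. The functions $\mathbf 1_{B_l}$ and $\psi_l$ have disjoint supports, and $\ln(1\pm\tanh a)=\pm a-b$ with $b=\ln\cosh a\le a^2/2$. Therefore
$$\hat V(\theta)=\max\Big\{0,\ \max_l\big[F(l,k)+T(l,\theta)\big]\Big\},$$
where
$$F(l,k)=a\max_rQ_r(l,k)-b\,\nu(l,k),\qquad T(l,\theta)=\max_{|\lambda|\le1/2}\sum_i\ln\big[(1+\lambda\psi_l(X_i))(1-\lambda\psi_l(Y_i))\big].$$

**Concentration.** Under the uniform law on $E_1$, two waves with distinct frequencies have independent phases. Thus $p_{k,t}$ gives $B_l$ the mass $\frac14+\frac{\eta}{2\pi}\mathbf 1_{l=k}$. By Hoeffding's inequality and a grid of mesh $1/n$ in $t$, with probability at least $1-C/n$, we have, for all $l,k,t$,
$$\Big|\nu(l,k)-\frac n2-\frac{n\eta}{2\pi}(\mathbf 1_{l=j}+\mathbf 1_{l=k})\Big|\le C\sqrt{nN}, \tag{10}$$
$$\Big|S(l,\theta)-\frac n4(t^\star\mathbf 1_{l=j}-t\mathbf 1_{l=k})\Big|\le C\sqrt{nN},\qquad\sum_i\psi_l(X_i)^2\ge\frac n8. \tag{11}$$
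In particular, $n/4\le\nu(l,k)\le n$. Since $s-s^2\le\ln(1+s)\le s-s^2/4$ for $|s|\le1/2$, we also get
$$\frac{S(l,\theta)^2}{8n}\le T(l,\theta)\le\frac{8S(l,\theta)^2}{n}, \tag{12}$$
the lower bound coming from $\lambda=S(l,\theta)/(4n)$.

**Choice of the patterns.** Let $\Gamma(\nu)=a\sqrt{2h\nu}-b\nu$. We claim that the $c_r$ can be chosen so that, for every $\theta^\star$, with probability at least $1-C/n$,
$$|F(l,k)-\Gamma(\nu(l,k))|\le CN,\qquad\forall l,k\in J. \tag{13}$$
With probability at least $1-2/n$, the points $X_i,Z_i$ that lie in $E_1$ have their $x_1$-coordinates in distinct intervals, and the generators do not move this coordinate. Fix samples with this property that satisfy (10), and draw all the signs independently and uniformly. For given $(l,k)$, the $Q_r(l,k)$ are then independent sums of $\nu=\nu(l,k)$ Rademacher variables. By Hoeffding's inequality,
$$\mathbb P\Big(\max_rQ_r>\sqrt{2\nu(h+4N)}\Big)\le2e^{-4N}.$$
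Conversely, let $s\in[0,\nu]$ be the largest integer with the parity of $\nu$ that does not exceed $\sqrt{2\nu(h-18N)}$. The method of types (Cover and Thomas, 2006, Theorem 11.1.4) gives $\mathbb P(Q_r=s)\ge e^{-\nu\Phi(s/\nu)}/(\nu+1)$. Here
$$\nu\Phi(s/\nu)\le h-18N+4h^2/\nu\le h-2N,\qquad\nu+1\le2e^N.$$
Hence $\mathbb P(\max_rQ_r<s)\le\exp(-e^N/2)\le e^{-4N}$. Outside these two events,
$$a\big|\max_rQ_r-\sqrt{2h\nu}\big|\le2+18Na\sqrt{2\nu/h}\le CN.$$
A union bound over $(l,k)$ shows that (13) fails with conditional probability at most $3e^{-2N}$. These events involve only the points in $E_1$, whose law depends on $j$ but not on $t^\star$. Summing over the $e^N$ values of $j$ and using Fubini's theorem, we obtain one deterministic choice of the $c_r$ that proves the claim.

**Selection of the frequency.** Assume (10) to (13). On $[n/4,n]$, one has
$$\Gamma\ge h/5,\qquad h/(5n)\le\Gamma'\le2h/n.$$
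In particular $F>0$, so the constant discriminator plays no role. For $l\ne j$, (10) gives $\nu(j,j)-\nu(l,j)\ge n\eta/4$, whence
$$F(j,j)-F(l,j)\ge h\eta/20-CN=(C_1/20-C)N.$$
On the other hand, $T(l,\theta^\star)\le CN$ by (11) and (12). For $C_1$ large, it follows that $\hat V(\theta^\star)=F(j,j)+T(j,\theta^\star)$.

**The risk.** Let $e(t)=S(j,(j,t))-n(t^\star-t)/4$ and $\xi=\sup_t|e(t)|$. Both $e(t)$ and $e'(t)$ are centered sums of at most $2n$ independent bounded variables. Since $\xi\le|e(\eta)|+\int_\eta^{2\eta}|e'(t)|\,{\rm d}t$, we have $\mathbb E\xi^2\le Cn$.

If $\theta=(k,t)$ is a $\tau$-solution, then $F(j,k)+T(j,\theta)\le\hat V(\theta^\star)+\tau$. By (12),
$$\frac{S(j,\theta)^2}{8n}\le F(j,j)-F(j,k)+\frac{8\xi^2}n+\tau.$$
If $k=j$, this yields $n(t-t^\star)^2\le C(\xi^2/n+\tau)$. If $k\ne j$, the left-hand side is at least $n\eta^2/512$ by (11), whereas, for $C_0$ large,
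$$F(j,j)-F(j,k)\le2h\eta+CN\le n\eta^2/1024.$$
Hence $n\eta^2\le C(\xi^2/n+\tau)$. In both cases, (3) and (4) give $nD_{\rm JS}(p_{\theta^\star},p_\theta)\le C(\xi^2/n+\tau)$. The exceptional event has probability at most $C/n$ and the loss is bounded, so the proof is complete. ∎

### 5.3 Proof of Theorem 4.1

We compare the criterion with a convex function of the difference between the two histograms. We then use the classical second moment method for signal detection (Ingster and Suslina, 2003), which also governs likelihood-free testing (Gerber and Polyanskiy, 2024).

We need the following result (Fang and Koike, 2024, Theorem 2.1). Let $S=\sum_i\zeta_i$ be a sum of independent centered vectors in $\mathbb R^k$, and let $\xi$ be standard Gaussian. Then, for every measurable convex set $\mathcal C$,
$$|\mathbb P(S\in\mathcal C)-\mathbb P(\xi\in\mathcal C)|\le Ck^{1/4}\Delta\max(|\ln\Delta|,1),\qquad\Delta=\|I_k-{\rm Var}\,S\|_{\rm HS}+\Big(\sum_i\mathbb E|\zeta_i|^4\Big)^{1/2}. \tag{14}$$

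**The model.** Let $E=\{1,\dots,p^2\}\times\{-1,1\}$, which has $K=2p^2$ points, and let $\mu$ be uniform. Put $M=2^{p-1}$, $\delta^2=c_0p/n$ with $c_0=10^{-3}$, and $\eta^2=C_0p/n$. For $j\le M$, let $\psi_j(i,s)=s\,\epsilon_{ji}$, where the $\epsilon_{ji}$ are signs, and write $c_{jl}=\int\psi_j\psi_l\,{\rm d}\mu$. The signs can be chosen so that
$$\max_{j\ne l}|c_{jl}|\le\frac12,\qquad\frac1{M^2}\sum_{j,l}\big(e^{n\delta^2|c_{jl}|}-1\big)\le10c_0. \tag{15}$$
Indeed, for independent uniform signs, the first inequality fails with probability at most $M^2e^{-p^2/8}$. For $j\ne l$, the variable $n\delta^2c_{jl}$ is subgaussian with variance factor $c_0^2$. The bound $e^{|x|}-1\le|x|e^{|x|}$ and the Cauchy-Schwarz inequality then show that the corresponding term has mean at most $4c_0$. The diagonal terms contribute at most $e^{c_0p}/M\le c_0$. By Markov's inequality, the second inequality fails with probability at most $1/2$.

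The model is $p_{j,r}=1+(\eta+r\delta)\psi_j$, for $j\le M$ and $r\in\{0,1\}$. Two of these densities are at distance $\delta$ if they share $j$, and at distance at least $\eta$ otherwise. By (3), any error thus costs at least $cp/n$. The noise $Z=(Z^0,Z^1)$ is uniform on $[0,1]^2$, and $G_{j,r}(Z)$ is the quantile function of $p_{j,r}$ evaluated at $Z^r$.

**Proof of (i).** For each $j$, let $\theta^\star$ be whichever of $(j,0)$ and $(j,1)$ loses ties, and let $\theta'$ be the other. Then $\hat\theta\ne\theta^\star$ whenever $\hat V(\theta')\le\hat V(\theta^\star)$. We bound the probability of this event from below, on average over $j$. All ${\rm o}(1)$ terms are uniform in $p$, $j$, and $\mathscr D$.

Let $\nu_X,\nu_Y,\nu_{Y'}\in\mathbb R^K$ be the vectors of counts of the real sample and of the fake samples at $\theta^\star$ and $\theta'$. They are independent. Center them and multiply them by $\sqrt{K/n}$. This gives vectors $x,y,y'$ in the hyperplane $\mathbb H$ of vectors with zero sum, and
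$$\sqrt{K/n}\,(\nu_X-\nu_Y)=x-y,\qquad\sqrt{K/n}\,(\nu_X-\nu_{Y'})=x-y'-s_j,$$
where $s_j=\pm\delta\sqrt{n/K}\,\psi_j$. Note that $|\langle s_j,s_l\rangle|=n\delta^2|c_{jl}|$.

By (6), with probability $1-{\rm o}(1)$, all counts lie between $(1-\rho)n/K$ and $(1+\rho)n/K$, where $\rho=C\sqrt{K\ln n/n}$. On this event, a discriminator that takes the value $0$ or $1$ scores $-\infty$, and we discard it. For the others, let $a_D=(f_D-g_D)/2$ and $b_D=-(f_D+g_D)/2\ge0$, so that
$$\hat L(\theta^\star,D)+n\ln4=\langle\nu_X-\nu_Y,a_D\rangle-\langle\nu_X+\nu_Y,b_D\rangle.$$
Define on $\mathbb H$ the function
$$F(v)=\sup_D\Big[\sqrt{n/K}\,\langle v,a_D\rangle-\frac{2n}K\langle\mathbf 1,b_D\rangle\Big].$$
It is convex and lower semicontinuous, and it does not depend on $j$. It takes values in $[0,\infty]$ because $1/2\in\mathscr D$. The bounds on the counts give
$$\hat V(\theta^\star)\ge(1+\rho)F\Big(\frac{x-y}{1+\rho}\Big),\qquad\hat V(\theta')\le(1-\rho)F\Big(\frac{x-y'-s_j}{1-\rho}\Big).$$
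It is therefore enough to bound from below the probability of
$$F\Big(\frac{x-y'-s_j}{1-\rho}\Big)\le F\Big(\frac{x-y}{1+\rho}\Big). \tag{16}$$

Given $(x,y)$, this event is convex in $y'$. Given $(x,y')$, its complement is convex in $y$. On $\mathbb H$, the covariances of $y$ and $y'$ are within $3\eta$ of the identity in operator norm, and their summands have squared norm at most $2K/n$. So (14) applies with $\Delta\le CK/\sqrt n$. We may thus replace $y'$, and then $y$, by independent standard Gaussian vectors $\xi',\xi$ of $\mathbb H$, at a cost of $CK^{5/4}\ln n/\sqrt n={\rm o}(1)$.

Next, couple the real sample maximally with a uniform sample, and let $x^0$ be the centered and rescaled counts of the latter. Then $\mathbb E|x-x^0|^2\le2K\eta$ and $\mathbb E|x^0|^2\le K$. Given $(x,x^0)$, the two pairs
$$\Big(\frac{x-\xi'-s_j}{1-\rho},\ \frac{x-\xi}{1+\rho}\Big)\qquad\text{and}\qquad(x^0-\xi'-s_j,\ x^0-\xi)$$
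are Gaussian, with Kullback-Leibler divergence at most
$$C\big(|x-x^0|^2+\rho^2(K+|x^0|^2+|s_j|^2)\big).$$
The expectation of this bound is at most $CK(\eta+\rho^2)={\rm o}(1)$. By Pinsker's inequality, the probability of (16) equals
$$\mathbb P\big(F(x^0-\xi'-s_j)\le F(x^0-\xi)\big)+{\rm o}(1).$$

Only $s_j$ now depends on $j$. When $j$ is uniform, the $\chi^2$-divergence of the law of $\xi'+s_j$ from that of $\xi'$ is $M^{-2}\sum_{j,l}(e^{\langle s_j,s_l\rangle}-1)$. By (15), it is at most $10^{-2}$, so the total variation distance is at most $1/20$. Finally, $\mathbb P(F(x^0-\xi')\le F(x^0-\xi))\ge1/2$ by symmetry. The average over $j$ of $\mathbb P(\hat\theta\ne\theta^\star)$ is therefore at least $1/2-1/20-{\rm o}(1)\ge2/5$.

**Proof of (ii).** For $\theta\ne\theta^\star$, let $\Delta_\theta=n\|p_\theta-p^\star\|^2$, and consider
$$\hat L\Big(\theta,\frac{p^\star}{p^\star+p_\theta}\Big)+n\ln4\qquad\text{and}\qquad\hat L\Big(\theta^\star,\frac{p_\theta}{p_\theta+p^\star}\Big)+n\ln4.$$
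By (3) and (5), the first variable has mean at least $c\Delta_\theta$, and the second has mean at most $-c\Delta_\theta$. Both are sums of independent bounded terms whose second moments add up to at most $C\Delta_\theta$. By (6), the first is positive and the second is negative, except with probability at most $4e^{-c\Delta_\theta}$. If this holds for all $\theta\ne\theta^\star$, the criterion defining $\check\theta$ vanishes at $\theta^\star$ and is positive elsewhere. Hence
$$\mathbb P(\check\theta\ne\theta^\star)\le4e^{-cc_0p}+2^{p+2}e^{-cC_0p},$$
which gives the result for $C_0$ large. ∎
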